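# String Theories with Regular Membership Predicates: The Exact Cost of Quantifiers and Complements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berzish et al. proved that satisfiability is PSPACE-complete for quantifier-free string constraints built from complement-free regular expressions, concatenation and linear length constraints. We determine the complexity of this theory when quantifiers and nested complements are added, still without word equations or string-number conversion. The PSPACE bound holds for any number of quantifier alternations, provided that the expressions are complement-free and no arithmetic atom links two quantifier blocks. In general, for fixed $k\ge1$ and $d\ge0$, deciding $\Sigma_{k+1}$ sentences with at most $d$ nested complements is complete for level $k$ of the weak $(d+1)$-fold exponential hierarchy. We also give matching bounds for unbounded alternation at each fixed $d$. Finally, for fixed $k$ and $d$, we prove a dichotomy covering every finite set of Presburger relations applied to one-variable affine terms.

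## 1 Introduction

String solvers decide whether some assignment of words to variables satisfies a given constraint. Many properties of programs have a richer logical form. For example, one may ask whether every admissible input can be extended to a well-formed message by a suffix of the same length. This needs only regular expressions, concatenation and lengths, but it alternates between universal and existential quantifiers. We study what such alternation costs.

The quantifier-free problem is well understood. Decision procedures for regular membership and length constraints appear in [1, 8]. Berzish et al. [3] proved PSPACE-completeness for their theory $\mathcal A_{slc}$, in which expressions are complement-free. For the theory $\mathcal A_{elc}$ with complements, they proved decidability and derived lower bounds from Stockmeyer's work [10]. Later results concern further existential theories. Draghici, Haase and Manea [4] gave an EXPSPACE procedure for regular membership with lengths and string-number conversion, without concatenation. Word equations with length constraints have recently been shown undecidable; see Mansutti and Starchak [9], who credit earlier announcements by Li and Gambhir.

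Two lines of work are closest to the quantified problem. The first concerns Presburger arithmetic, which $\mathcal A_{slc}$ contains. Berman [2] determined the complexity of the full theory, and Haase [6] that of its $\Sigma_k$ fragments. The second concerns one particular $\exists\forall$ property: Gawrychowski et al. [5] proved that it is NEXP-complete to decide whether an NFA accepts all words of some length. Our lower bounds combine their use of the Chinese remainder theorem with Stockmeyer's method of measuring long distances by short expressions.

We first extend the PSPACE theorem of [3] from one quantifier block to arbitrarily many, under the condition that each arithmetic atom stays within one block. We then drop this condition and obtain matching upper and lower bounds for every fixed complement depth, both for a fixed and for an unbounded number of blocks. All upper bounds also allow letter counting. For a fixed number of blocks, the lower bounds need only equality of lengths and a fixed number of variables. Lastly, we show that this hardness arises from every Presburger relation that is not a Boolean combination of unary conditions, when its arguments may be scaled and shifted.

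## 2 Preliminaries

Fix a finite alphabet $A\supseteq\{0,1\}$. For a word $w$, let $|w|$ be its length, $|w|_a$ its number of occurrences of $a$, and $\psi(w)=(|w|_a)_{a\in A}$ its Parikh vector.

*Expressions* are built from $\emptyset$, $\varepsilon$ and letters by union, concatenation, star and complement. We write $L(R)$ for the language of $R$, with $L(\overline R)=A^*\setminus L(R)$. The *depth* of an expression is the largest number of nested complements in it. This differs from the measure in [3], which adds up the complements of different subexpressions. A *pattern* is a word over letters and string variables.

Let $\exp_0(n)=n$ and $\exp_{d+1}(n)=2^{\exp_d(n)}$. A quantity is *$d$-exponential* if it is at most $\exp_d(p(n))$ for a polynomial $p$, where $n$ is the input size. We use three families of classes.

- $d$-EXPSPACE is $d$-exponential space. Thus $0$-EXPSPACE is PSPACE.
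- $\Sigma_k^{d\text{-EXP}}$ is alternating $d$-exponential time with at most $k$ blocks of existential or universal moves, starting with an existential one. Thus $\Sigma_1^{1\text{-EXP}}$ is NEXP.
- $d$-$\mathrm{AEXP}_{\rm pol}$ is alternating $d$-exponential time with polynomially many alternations.

Completeness refers to polynomial-time many-one reductions.

## 3 From Satisfiability to Quantified Theories

**The sentences.** We use string variables over $A^*$ and integer variables over $\mathbb N$. A variable over $\mathbb Z$ can be written as a difference. A *membership atom* has the form $\alpha\in R$, for a pattern $\alpha$ and an expression $R$. An *arithmetic atom* has the form $t\le c$ or $t\equiv c\pmod m$. Here $t$ is an integer linear combination of integer variables, lengths $|x|$ and letter counts $|x|_a$, and numbers are written in binary. Equalities between numbers and lengths of patterns are abbreviations. There is no equality between strings.

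Sentences are in prenex form, and the quantifier-free part is any Boolean combination of atoms. The *depth* of a sentence is the largest depth of its expressions; Boolean negation does not count. A *block* is a maximal sequence of quantifiers of the same kind. A $\Sigma_k$ sentence has at most $k$ blocks, the first existential. Satisfiability for $\mathcal A_{slc}$ is the truth problem for $\Sigma_1$ sentences of depth $0$ without letter counts.

**Local sentences.** A sentence is *local* if, for each arithmetic atom, all variables of the atom belong to one block. Membership atoms are unrestricted. Every $\Sigma_1$ sentence is local. So is
$$\forall x\,\exists y\;\big(x\in R_1\rightarrow (xy\in R_2\wedge |y|\le100)\big),$$
but replacing $|y|\le100$ by $|y|=|x|$ destroys locality.

**Restricted arithmetic.** Let $\Gamma$ be a finite set of Presburger-definable relations on $\mathbb N$. In a *$\Gamma$-sentence*, every arithmetic constraint has the form $S(t_1,\dots,t_r)$ with $S\in\Gamma$. Each $t_i$ is a term $az+b$, where $a,b\in\mathbb N$ and $z$ is an integer variable or the length of a string variable. Substituting fixed quantifier-free definitions for the relations gives an ordinary sentence.

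A relation is *monadic* if it is a Boolean combination of conditions $u_i\le c$ and $u_i\equiv c\pmod m$ on single coordinates. This property is also known as monadic decomposability [7].

## 4 Complexity of the Theories

Table 1 summarises the first three theorems. We state the results and explain the ideas here. Complete proofs are in Appendix A.

| Sentences | Depth $0$ | Fixed depth $d\ge1$ |
|---|---|---|
| Local, including $\Sigma_1$ | PSPACE | $d$-EXPSPACE |
| $\Sigma_{k+1}$, fixed $k\ge1$ | $\Sigma_k^{1\text{-EXP}}$ | $\Sigma_k^{(d+1)\text{-EXP}}$ |
| All | $2$-$\mathrm{AEXP}_{\rm pol}$ | $(d+1)$-$\mathrm{AEXP}_{\rm pol}$ |

*Table 1. Each truth problem is complete for the class shown.*

We begin with the sentences for which alternation is free.

**Theorem 1.** *For every fixed $d\ge0$, truth of local sentences of depth at most $d$, with any number of blocks, is $d$-EXPSPACE-complete. In particular, it is PSPACE-complete for complement-free expressions.*

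Theorem 1 of [3] is the case of one block, depth $0$ and no letter counts. The lower bound is essentially Stockmeyer's [10]. For the upper bound, we summarise an assignment to a block by the transition matrices of its words and the truth values of its arithmetic atoms. Locality ensures that the other blocks need no further information.

Once lengths can be compared across blocks, the complexity changes.

**Theorem 2.** *For all fixed $d\ge0$ and $k\ge1$, truth of $\Sigma_{k+1}$ sentences of depth at most $d$ is $\Sigma_k^{(d+1)\text{-EXP}}$-complete. Hardness holds for sentences with $2k+1$ string variables whose only arithmetic constraints have the form $|x|=|y|$.*

With unrestricted arithmetic, the lower bound for $d=0$ also follows from [6]. Our reduction instead stores a large set in the prime divisors of a number determined by the length of a word. The words of the last block describe a computation that tests these divisors. For the upper bound, we bound the numbers chosen in each block and evaluate the last block deterministically.

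The same tools handle unbounded alternation.

**Theorem 3.** *For every fixed $d\ge0$, truth of arbitrary sentences of depth at most $d$ is complete for $\max(d+1,2)$-$\mathrm{AEXP}_{\rm pol}$.*

Thus the full first-order theory of $\mathcal A_{slc}$ has exactly the complexity of Presburger arithmetic. This remains true with one level of complements, and each further level costs one exponential.

One might hope to avoid Theorem 2 by replacing length equality with a weaker relation. Only monadic relations escape the reduction.

**Theorem 4.** *Fix $d\ge0$, $k\ge1$ and a finite set $\Gamma$ of Presburger relations. Consider $\Gamma$-sentences of depth at most $d$.*

1. *If every relation in $\Gamma$ is monadic, truth is $d$-EXPSPACE-complete, both for $\Sigma_k$ sentences and for arbitrary sentences.*
2. *Otherwise, truth of $\Sigma_{k+1}$ sentences is $\Sigma_k^{(d+1)\text{-EXP}}$-complete. If moreover $d\ge1$, truth of arbitrary sentences is $(d+1)$-$\mathrm{AEXP}_{\rm pol}$-complete.*

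The key step is that every non-monadic relation defines equality by an *existential* formula. This definition can be inserted into the reduction without adding a block.

## 5 Conclusion

We determined the complexity of regular membership with concatenation and linear length constraints at every level of quantifier alternation and every fixed complement depth. At depth $0$, the known PSPACE bound extends to all local sentences, while one length equality between two blocks already gives NEXP-hardness. Our lower bounds for alternation use concatenation in a membership atom. It would be interesting to know whether this is necessary at higher depths.

## A Proofs

### A.1 Upper bounds

Let $\varphi$ have size $n$ and depth at most $d$. Union, concatenation and star increase the number of NFA states additively, and a complement costs one subset construction. Hence we can build $\varepsilon$-free NFAs for all expressions of $\varphi$ in $d$-exponential time.

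Let $h(w)$ be the Boolean matrix that records which pairs of states of these NFAs are joined by a path labelled $w$. The map $h$ is a morphism, so the truth of a membership atom depends only on the matrices of its variables. Fix a $d$-exponential $s\ge n$ such that a matrix fits in $s$ bits, and put
$$N=2^s,\qquad P_\mu=\{\psi(w):h(w)=\mu\}.$$

A *linear set* has the form $v_0+\mathbb Nv_1+\dots+\mathbb Nv_e$, with base $v_0$ and periods $v_1,\dots,v_e$. The next lemma is a space-efficient form of the usual decomposition of Parikh images (cf. [14]).

**Lemma 1.** *Each $P_\mu$ is the union of a family $\mathcal L_\mu$ of linear sets, each with base entries at most $N^2$ and with $O(s)$ periods whose entries are at most $N$. Whether a given description belongs to $\mathcal L_\mu$ is decidable in space $\mathrm{poly}(s)$.*

*Proof.* Consider the graph on $h(A^*)$ with an edge labelled $a$ from $\nu$ to $\nu h(a)$. It has at most $N$ nodes. Let $E=2|A|\log_2(4|A|N)$. A member of $\mathcal L_\mu$ comes from a path of length at most $N^2$ from $h(\varepsilon)$ to $\mu$, and at most $E$ cycles of length at most $N$ that meet this path. Its base and periods are their Parikh vectors. Repeating the cycles shows that it is contained in $P_\mu$.

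Conversely, take any path from $h(\varepsilon)$ to $\mu$. Cut it at the first visit of each node, which gives at most $N$ segments. Remove simple cycles from each segment until it has length less than $N$. The remaining path has length at most $N^2$ and visits the same nodes, so it meets all removed cycles.

Eisenbrand and Shmonin [12] proved that a nonnegative integer combination of vectors in $\mathbb Z^q$, with entries of absolute value at most $N$, is such a combination of at most $2q\log_2(4qN)$ of them. So $E$ of the removed cycles suffice.

To test a description, guess a node on each cycle. Then guess the path and the cycles edge by edge, counting letters in binary. Savitch's theorem makes the test deterministic. ∎

We use the following case of the proximity theorem of Cook, Gerards, Schrijver and Tardos [11], obtained by taking the zero objective.

**Proximity.** *Let $B$ be an integer matrix with $e$ columns whose subdeterminants have absolute value at most $\Delta$, and let $b$ be a rational vector. If $By\le b$ has an integer solution, then every real solution is within $\ell_\infty$-distance $e\Delta$ of an integer solution.*

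If the entries of $B$ have absolute value at most $H$, we may take $\Delta=(eH)^e$. All our systems include $y\ge0$, so they have a vertex whenever they are feasible.

**Lemma 2.** *Fix a block of $\varphi$. Prescribe matrices for its string variables and truth values for some arithmetic atoms. For the variables outside the block that occur in these atoms, fix their values or Parikh vectors, using numbers of at most $\beta\ge1$ bits. Whether some assignment to the block meets the prescriptions is decidable in space $\mathrm{poly}(s,\beta)$ and time $2^{\mathrm{poly}(s)}\mathrm{poly}(\beta)$.*

*Proof.* Enumerate a set in $\mathcal L_\mu$ for each string variable with prescribed matrix $\mu$. Also enumerate a suitable remainder for each prescribed congruence. There are $2^{\mathrm{poly}(s)}$ choices.

Each choice gives a system of linear inequalities over $\mathbb N$ with $\mathrm{poly}(s)$ rows and unknowns. Its coefficients have $\mathrm{poly}(s)$ bits, and only its right-hand side depends on the outside values. Search for a vertex by trying all square subsystems. If there is one, try all integer points within distance $e\Delta$ of it. Both searches have $2^{\mathrm{poly}(s)}$ candidates, and proximity shows that the test is correct. ∎

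**Lemma 3.** *Truth of local sentences of depth at most $d$ is in $d$-EXPSPACE.*

*Proof.* The *summary* of an assignment to a block consists of the matrices of its words and the truth values of the arithmetic atoms belonging to that block. The summaries of all blocks determine the truth of the quantifier-free part. By locality, the set of possible summaries of a block does not depend on the other blocks. Lemma 2 recognises this set in space $\mathrm{poly}(s)$.

We may therefore quantify over possible summaries instead of assignments. Depth-first evaluation stores one summary per block and uses space $\mathrm{poly}(s)$. ∎

For other sentences we bound the quantifiers, following Weispfenning's approach to Presburger arithmetic [16]. We eliminate a whole block using affine test points, as in [13].

An *$(H,m)$-set* is a subset of some $\mathbb N^r$ defined by a Boolean combination of congruences $u_i\equiv c\pmod m$ and of inequalities $a\cdot u\le c$ with integer data, $\|a\|_\infty\le H$ and $|c|\le m$. It is also an $(H',m')$-set whenever $H\le H'$ and $m\mid m'$.

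**Lemma 4.** *Let $X\subseteq\mathbb N^r\times\mathbb N^e$ be an $(H,m)$-set, with $e\ge1$. Put*
$$H'=4(eH)^{2e+2},\qquad m'=m\cdot H'!.$$
*The projection of $X$ to $\mathbb N^r$ is an $(H',m')$-set. Every $u$ in the projection has a witness $y$ with $\|y\|_\infty\le H'(\|u\|_1+m)$.*

*Proof.* Let $\Delta=(eH)^e$, so that $H'=4e^2H^2\Delta^2$. Suppose $(u,y_0)\in X$. Take each defining inequality or its negation, whichever holds at $(u,y_0)$, and add $y\ge0$. This gives a system $By\le b(u)$. The entries of $b(u)$ are affine in $u$, with coefficients bounded by $H$ and constants bounded by $2m$. Every solution $y\equiv y_0\pmod m$ satisfies $(u,y)\in X$.

Substitute $y=y_0+my'$ and apply proximity. Some such solution lies within distance $e\Delta m$ of a vertex. By Cramer's rule it has the form
$$y=(Du+f)/\delta,\tag{1}$$
where $D$, $f$ and $\delta$ are integral, $1\le\delta\le\Delta$, the entries of $D$ are bounded by $e\Delta H$, and
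$$\|f\|_\infty\le 2e\Delta m+e\Delta^2m\le3e\Delta^2m.$$
This proves the bound on the witness.

These bounds allow only finitely many triples $(D,f,\delta)$, independently of $u$. So $u$ lies in the projection exactly when one of these triples makes (1) a witness in $\mathbb N^e$. Substitute (1) into the defining inequalities and into $y\ge0$, and multiply by $\delta$. The new coefficients are bounded by $\Delta H+e^2H^2\Delta\le H'$. The new constants are bounded by $\Delta m+3e^2H\Delta^2m\le m'$. Integrality of (1) and all congruences depend only on $u$ modulo $\delta m$, which divides $m'$. ∎

**Lemma 5.** *For fixed $d\ge0$ and $k\ge1$, truth of $\Sigma_{k+1}$ sentences of depth at most $d$ is in $\Sigma_k^{(d+1)\text{-EXP}}$. Truth of all sentences of depth at most $d$ is in $\max(d+1,2)$-$\mathrm{AEXP}_{\rm pol}$.*

*Proof.* Replace each string variable by a pair $(\mu,v)$ with $v\in P_\mu$. This preserves truth. Each linear set in Lemma 1 is a projection of an $(N,N^2)$-set along $O(s)$ coordinates. By Lemma 4, we can compute $H_0,m_0$ with
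$$\log H_0=\mathrm{poly}(s),\qquad \log m_0\le2^{\mathrm{poly}(s)}$$
such that every $P_\mu$ is an $(H_0,m_0)$-set. Within these bounds, we can also ensure that the quantifier-free part defines an $(H_0,m_0)$-set for every fixed choice of matrices.

Split the prefix into groups of consecutive quantifiers of one kind, and process them from the inside out. Define $(H_{j+1},m_{j+1})$ from $(H_j,m_j)$ by Lemma 4, where $e$ is the number of numerical coordinates of the next group.

After $j$ groups, the processed subformula defines an $(H_j,m_j)$-set for each choice of matrices for its free variables. Indeed, an existential group amounts to intersecting with conditions $v\in P_\mu$, projecting, and taking a finite union over its matrices. A universal group is handled by complementing before and after.

Let $(H,m)$ be the final pair. By the witness bound, each group may be restricted to numbers at most $H(\|u\|_1+m)$, where $u$ lists the numbers chosen earlier. This holds for every $u$, so all restrictions can be imposed together. All numbers then have $O(n\log(nHm))$ bits.

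For a $\Sigma_{k+1}$ sentence, take the blocks as groups. Then $\log H_{j+1}=O(n\log(nH_j))$. Since $k$ is fixed, $\log H=\mathrm{poly}(s)$ and $\log m\le2^{\mathrm{poly}(s)}$. An alternating machine chooses the matrices and numbers of the first $k$ blocks. It checks each condition $v\in P_\mu$ deterministically, as in Lemma 2. A failed check rejects after an existential choice and accepts after a universal one.

For the last block, the machine enumerates all matrices and all truth values of arithmetic atoms, and uses Lemma 2 to find those that can occur. This needs no further alternation. The total time is $2^{\mathrm{poly}(s)}$, which is $(d+1)$-exponential.

For an arbitrary sentence, take single variables as groups. Then $e\le|A|$, so $\log H\le2^{O(n)}\mathrm{poly}(s)$. Choosing and checking all values takes at most $n$ alternations and time $2^{2^{O(n)}\mathrm{poly}(s)}$. This is $2$-exponential for $d=0$ and $(d+1)$-exponential for $d\ge1$. ∎

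### A.2 Lower bounds

We first work over auxiliary alphabets and return to $A$ at the end. The following construction is a variant of Stockmeyer's [10]. We give it in full because we need its exact depth.

A *ruler* of length $W\ge3$ and depth $d$ is a word $\rho\in\Theta^W$ whose first letter $\vdash$ and last letter $\dashv$ each occur only once. It comes with expressions $\mathit{Bad}$, $\mathit{Next}$ and $\mathit{Off}$ of depth at most $d$. We require that $L(\mathit{Bad})=\Theta^*\setminus\rho^+$ and that, for every factor $u$ of a word in $\rho^+$,
$$u\in L(\mathit{Next})\iff |u|=W-1,\qquad u\in L(\mathit{Off})\iff |u|\not\equiv-1\pmod W.$$

Suppose each letter of an alphabet $\Omega$ has a component in $\Theta$. We read expressions over $\Theta$ as expressions over $\Omega$ by replacing each letter with the union of its preimages. This defines the inverse image of the language and preserves depth.

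Given $V\subseteq\Omega^2$ and a complement-free expression $F$, call a word over $\Omega$ *valid* if its $\Theta$-component lies in $\rho^+$, any two letters at distance $W$ form a pair in $V$, and the word is not in $L(F)$. The invalid words are described by
$$\mathit{Bad}\ \cup\ F\ \cup\bigcup_{(a,b)\notin V}\Omega^*\,a\,\mathit{Next}\,b\,\Omega^*,\tag{2}$$
which has depth at most $d$. We call the consecutive pieces of length $W$ of a valid word its *rows*.

**Lemma 6.** *For fixed $d$ and given $n\ge3$, the expressions of a ruler of depth $d$ and length at least $\exp_d(n)$ can be computed in time polynomial in $n$.*

*Proof.* For $d=0$, take $\rho={\vdash}\,0^{n-2}\,{\dashv}$, with $\mathit{Next}=\Theta^{n-1}$ and $\mathit{Off}=(\Theta^n)^*(\Theta\cup\varepsilon)^{n-2}$. The expression $\mathit{Bad}$ covers the empty word, the lengths not divisible by $n$, and a wrong letter at each position modulo $n$.

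Given a ruler $\rho$ of depth $d$ and length $W$, we construct $\rho'$ of length $W'=W2^W$. It has rows $r=0,\dots,2^W-1$. Row $r$ carries $\rho$ and two binary numbers, $r$ and $(r+2)\bmod2^W$, with least significant bits first. Each bit comes with a carry, which is $1$ exactly when all earlier bits of that number are $1$. A flag marks the first letter $\vdash'$ of $\rho'$. The last letter $\dashv'$ is the only one at which the first number *overflows*, meaning that the row ends with bit and carry both $1$. Let $\Theta'$ be the new alphabet.

The words of $\rho'^+$ are the words with $\Theta$-component in $\rho^+$ that satisfy the following conditions.

- The first row holds the numbers $0$ and $2$, and all carries are correct.
- The flag is set exactly at the first position and immediately after each overflow. The word ends with an overflow.
- Each bit outside the first row is the exclusive-or of the corresponding bit and carry $W$ positions earlier.

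The first two conditions are checked by a finite automaton independent of $W$. Their violations therefore have a fixed complement-free expression. The third condition is given by a set $V$. Thus (2) yields $\mathit{Bad}'$.

For $a\in\{0,1\}$, let $I_a$ describe the words that have exactly one letter with component $\vdash$ and whose last letter has bit $a$ in the first number. Let $J_a$ describe the words that have exactly one letter with component $\dashv$ and whose first letter has bit $a$ in the second number. Both can be fixed complement-free expressions. Put
$$\begin{aligned}
\mathit{Gap}&=(\mathit{Next}\,\Theta')^*\mathit{Next},\\
\mathit{Off}'&=\mathit{Off}\cup\mathit{Next}\cup\mathit{Next}\,\Theta'\mathit{Next}\cup I_0\,\mathit{Gap}\,J_1\cup I_1\,\mathit{Gap}\,J_0 .
\end{aligned}$$
These expressions have depth at most $d$.

To check $\mathit{Off}'$, place a factor $u$ strictly between positions $j<j'$ of a word in $\rho'^+$, so that $|u|=j'-j-1$. Number the rows of that word consecutively from $0$, and let $r,r'$ be the rows of $j,j'$. The first three terms match exactly when $W\nmid j'-j$ or $j'-j\in\{W,2W\}$. In these cases $W'\nmid j'-j$, as required.

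In the remaining case, $j'-j=(r'-r)W$ and $r'-r\ge3$. A prefix of $u$ has exactly one $\vdash$ precisely when it ends in row $r+1$. A suffix has exactly one $\dashv$ precisely when it starts in row $r'-1$. The expression $\mathit{Gap}$ forces these two positions into the same column. So the last two terms match exactly when the first number of row $r+1$ differs from the second number of row $r'-1$. This means $r\not\equiv r'\pmod{2^W}$, or equivalently $W'\nmid j'-j$.

Finally, put
$$\mathit{Next}'=\overline{\mathit{Off}'\cup\Theta'^*\,{\vdash'}\,\Theta'^*\,{\dashv'}\,\Theta'^*}.$$
A factor outside $L(\mathit{Off}')$ has length $qW'-1$ for some $q\ge1$. It contains a full copy of $\rho'$ exactly when $q\ge2$. Hence $\mathit{Next}'$ is correct, and its depth is at most $d+1$. For fixed $d$, each step increases the size of the expressions by a constant factor. ∎

Next we put alternating computations into a standard normal form (cf. [15]). We write $[\cdot]$ for a truth value and $\overline Q$ for the dual of a quantifier $Q$.

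**Lemma 7.** *Let $K$ be accepted in alternating $(d+1)$-exponential time with at most $k$ blocks, the first existential, where $k\ge1$ is a constant or a polynomial in the input length. For every input $w$ there are a $d$-exponential $b$ and a polynomially bounded $g$ such that $w\in K$ if and only if*
$$\exists X_1\forall X_2\cdots QX_k\ \ \overline Qz\ \ \tau\big(z,[a_1(z)\in X_{i(1)}],\dots,[a_g(z)\in X_{i(g)}]\big).\tag{3}$$
*Here $X_i\subseteq\{1,\dots,2^b\}$ and $z\in\{0,1\}^b$. The indices $i(j)$ are computable from $w$ in polynomial time. The number $b$, the addresses $a_j(z)\in\{1,\dots,2^b\}$ and the predicate $\tau$ are uniformly computable in $d$-exponential space.*

*Proof.* Assume that the machine has one tape, has two choices at each step, keeps its block number in its state, and repeats its halting configuration. Sets $X_1,\dots,X_k$ determine a run: if step $t$ is taken in block $i$, its choice is $[t\in X_i]$. The machine accepts exactly when $\exists X_1\forall X_2\cdots QX_k$ this run accepts.

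Use further addresses of $X_k$ to store a proposed computation table in binary. A $d$-exponential $b$ provides enough addresses. Let $z$ name a cell, with unused codes naming a fixed cell. The table describes the run exactly when every cell passes the usual local test. This test reads a bounded number of cells and the $k$ choice bits of one step; cells at time $0$ are compared with the initial configuration.

If $Q=\exists$, let $\tau$ say that cell $z$ passes the test and does not hold the rejecting state. If $Q=\forall$, let $\tau$ say that it fails the test or holds the accepting state. In both cases (3) follows. ∎

**Lemma 8.** *For $K$ as in Lemma 7, one can compute from $w$ in polynomial time a $\Sigma_{k+1}$ sentence of depth at most $d$ that is true exactly when $w\in K$. It has $2k+1$ string variables, and its only arithmetic constraints are length equalities. Moreover, truth of $\Sigma_1$ sentences of depth at most $d$ without arithmetic is $d$-EXPSPACE-hard.*

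*Proof.* Let $p_a$ be the $a$-th prime. For $a\le2^b$, it has $O(b)$ bits by Chebyshev's bound, and trial division computes it in space polynomial in $b$. Define the *target value* to be true if $Q=\forall$ in (3), and false otherwise.

*A checking machine.* We use a deterministic one-tape machine $U$ with $w$ built in. Each tape cell has a label in $\{0,\dots,g\}$, a bound bit, a counter bit, a data bit and an initially blank work symbol. A *field* is a maximal sequence of cells with the same positive label. Its bound bits and its counter bits are read as two binary numbers. Let $z$ be the first $b$ data bits. The machine accepts exactly when the following hold.

- The tape starts with fields $1,\dots,g$, each of a prescribed width $O(b)$ sufficient for the primes, followed by a cell labelled $0$.
- The bound of field $j$ is $p_{a_j(z)}-1$, for each $j$.
- The predicate $\tau$ has the target value when query $j$ is answered by whether counter $j$ is zero.

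The machine has polynomial size and uses $d$-exponential space. It starts in a non-accepting state and repeats its halting configuration. By Lemma 6, take a ruler of depth $d$ whose length $W$ exceeds this space.

Define relations $\to_1,\dots,\to_{k+1}$ on configurations of length $W$. For $i\le k$, the relation $\to_i$ changes only the counters of fields $j$ with $i(j)=i$. Such a counter is reset to zero if it equals its bound, and is incremented otherwise. The relation $\to_{k+1}$ is one step of $U$. Each relation is recognised by a polynomial-size NFA that reads the old and the new configuration in parallel. For $i\le k$, the NFA guesses for each affected field whether it is reset, and checks this bit by bit. Take the state sets of these NFAs to be disjoint.

*Computations as words.* A letter of $\Omega$ consists of a ruler letter, a *colour* in $\{1,\dots,k+1\}$, and a transition of one of these NFAs. The transition specifies an old and a new configuration symbol. The colour of a row is that of its first letter. A word is valid if its ruler component lies in $\rho^+$ and the following hold.

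1. Each row of colour $i$ is an accepting run of the NFA for $\to_i$.
2. The new configuration of each row is the old configuration of the next row.
3. The first old configuration is initial, with all counter bits zero.
4. The accepting state of $U$ occurs.

Condition 2 concerns letters at distance $W$. Condition 1 forbids certain letters and adjacent pairs, and condition 3 restricts the first letter and the other letters of the first row. Their violations, and those of condition 4, have complement-free expressions of polynomial size. By (2), the invalid words have an expression $E$ of polynomial size and depth at most $d$.

Let $\Omega_i$ be the set of letters of colour $i$, and define
$$\Psi=\exists y_1\cdots\exists y_{k+1}\Big(\bigwedge_{i\le k+1}y_i\in\Omega_i^*\ \wedge\ \bigwedge_{i\le k}|y_i|=|x_i|\ \wedge\ \neg(y_1\cdots y_{k+1}\in E)\Big).$$

*Correctness.* Put $\sigma_i=|x_1|+\dots+|x_i|$, with $\sigma_0=0$. In any witness for $\Psi$, the number of rows of colour $i\le k$ is
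$$\nu_i=\lceil\sigma_i/W\rceil-\lceil\sigma_{i-1}/W\rceil .$$
Define $X_i=\{a\le2^b:p_a\mid\nu_i\}$. This set depends only on $x_1,\dots,x_i$. For any $x_1,\dots,x_{i-1}$, it can be made equal to any given set $X$ by choosing $|x_i|=W\prod_{a\in X}p_a$.

All rows of colours $1,\dots,k$ come before those of colour $k+1$. So if the layout and bounds are correct, counter $j$ holds $\nu_{i(j)}\bmod p_{a_j(z)}$ when $U$ starts. It is zero exactly when $a_j(z)\in X_{i(j)}$. Hence a witness for $\Psi$ gives a $z$ for which $\tau$ has the target value.

Conversely, take such a $z$ and the corresponding initial configuration. Colour the positions according to $|x_1|,\dots,|x_k|$, and give all later positions colour $k+1$. Applying the relations prescribed by the row colours until $U$ accepts yields a witness for $\Psi$.

Thus (3) is equivalent to $\exists x_1\forall x_2\cdots Qx_k\,\Psi$ if $Q=\forall$, and to $\exists x_1\forall x_2\cdots Qx_k\,\neg\Psi$ if $Q=\exists$. Both have a $\Sigma_{k+1}$ prenex form.

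*Returning to $A$.* By duplicating letters, assume $|\Omega|=2^\kappa$, and code $\Omega$ bijectively by $\{0,1\}^\kappa$. Let $Z$ be a complement-free expression of polynomial size for $A^*\setminus(\{0,1\}^\kappa)^*$. In each expression, replace letters by their codes and, recursively, each $\overline R$ by $\overline{R\cup Z}$. By induction, the new expression defines the code of the old language, and its depth is unchanged. Restrict all variables to $(\{0,1\}^\kappa)^*$ by membership atoms. This does not change the quantifier prefix.

For the last assertion, take $k=0$. Let $U$ ignore its initial tape contents and decide whether $w$ belongs to a given language in $d$-EXPSPACE. Then $\Psi$ has no arithmetic, and it is true exactly when $U$ accepts. ∎

### A.3 Defining equality

An *instance* of a relation is obtained by substituting terms $au_j+b$, with $a,b\in\mathbb N$, for its arguments. An instance of an instance is again an instance.

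**Lemma 9.** *If a Presburger relation is not monadic, then equality on $\mathbb N$ is definable by an existentially quantified Boolean combination of its instances.*

*Proof.* Choose a non-monadic instance $S$ with the least number $r$ of variables. Let $m$ be a common multiple of the moduli in a quantifier-free definition of $S$. If all instances $S(p+mu)$ with $p\in\{0,\dots,m-1\}^r$ were monadic, then $S$ would be monadic. Passing to one of them, we may assume that $S$ is a Boolean combination of inequalities $a\cdot u\le\gamma$. Let $\Lambda$ be the finite set of their coefficient vectors, which we may take to be nonzero.

By minimality of $r$, fixing one variable makes $S$ monadic. Hence $S$ is not constant on any set $\{u:u_1,\dots,u_r\ge C\}$, since it would otherwise be monadic. Such a set is connected by unit steps. So there are a unit vector $e$ and a sequence $(c_t)$ in $\mathbb N^r$ such that

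- every coordinate of $c_t$ tends to infinity;
- $S(c_t)$ and $S(c_t+e)$ have different truth values for all $t$;
- for each $a\in\Lambda$, the sequence $a\cdot c_t$ is constant, or tends to $+\infty$, or tends to $-\infty$.

The last property is obtained by passing to a subsequence. Among all such sequences for this $e$, choose one for which
$$\Lambda_0=\{a\in\Lambda:a\cdot c_t\text{ is constant}\}$$
is minimal under inclusion. Discard finitely many terms so that every inequality with $a\notin\Lambda_0$ has its limiting truth value at all $c_t$ and $c_t+e$. Since $S$ distinguishes these two points, $\Lambda_0$ is nonempty.

Let $c$ be the first remaining term. Choose an integer $M$ larger than $|a\cdot c-\gamma|+|a\cdot e|$ for all defining inequalities. For $v\in\mathbb N^r$, put
$$T(v)\ :\iff\ \text{exactly one of }S(c+Mv)\text{ and }S(c+e+Mv)\text{ holds}.$$
If $a\cdot v\ne0$, an inequality $a\cdot u\le\gamma$ is true at both points when $a\cdot v<0$, and false at both otherwise. If $a\cdot v=0$, its truth values at the two points are those at $c$ and $c+e$, respectively.

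For large $t$, the vector $v^*=c_t-c$ has positive coordinates. It satisfies $a\cdot v^*=0$ for $a\in\Lambda_0$. For the other $a\in\Lambda$, the number $a\cdot v^*$ has the sign of $\lim_t a\cdot c_t$. Therefore
$$T(\lambda v^*)\quad\text{for all }\lambda\in\mathbb N.\tag{4}$$

We also claim that
$$T(v)\ \Longrightarrow\ a\cdot v=0\quad\text{for all }a\in\Lambda_0.\tag{5}$$
Suppose $T(v)$, and put $c'_t=c_t+M_tv$ for sufficiently fast growing positive integers $M_t$. Every inequality has the same truth values at $c'_t$ and $c'_t+e$ as at $c+Mv$ and $c+e+Mv$, respectively. Moreover, $a\cdot c'_t$ tends to $\pm\infty$ if $a\cdot v\neq0$, and equals $a\cdot c_t$ otherwise. So $(c'_t)$ has the three properties above, and its set of constant forms is $\{a\in\Lambda_0:a\cdot v=0\}$. Minimality gives (5).

Pick $a\in\Lambda_0$ and renumber the coordinates so that $a_1\ne0$. Then
$$x=x'\iff\exists v_2\cdots\exists v_r\ \big(T(v_1^*x,v_2,\dots,v_r)\wedge T(v_1^*x',v_2,\dots,v_r)\big).$$
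The forward direction is (4) with $\lambda=x$. For the converse, (5) gives $a_1v_1^*(x-x')=0$. ∎

### A.4 Proofs of the theorems

*Proof of Theorem 1.* Lemma 3 gives the upper bound. The last assertion of Lemma 8 gives the lower bound. ∎

*Proof of Theorem 2.* Apply Lemmas 5 and 8 with constant $k$. ∎

*Proof of Theorem 3.* Lemma 5 gives the upper bound. For $d\ge1$, Lemma 8 with polynomial $k$ gives the lower bound. For $d=0$, the theory contains Presburger arithmetic, which is hard for alternating $2$-exponential time with linearly many alternations [2]. Padding extends this to polynomially many alternations. ∎

*Proof of Theorem 4.* Suppose all relations in $\Gamma$ are monadic. Each arithmetic constraint is then a Boolean combination of atoms with at most one variable, so the sentence becomes local. Lemma 3 gives the upper bound. The last assertion of Lemma 8 gives the lower bound.

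Otherwise, Lemma 5 gives the upper bounds. For the lower bounds, replace each equality $|y_i|=|x_i|$ in the formula $\Psi$ of Lemma 8 by the definition from Lemma 9. These equalities occur positively in $\Psi$, so the new existential variables join the block of the $y_i$. The result is an equivalent $\Gamma$-sentence with the same depth and the same number of blocks. Taking $k$ constant or polynomial proves the two assertions. ∎

## Additional References for the Appendix

11. W. Cook, A. M. H. Gerards, A. Schrijver, É. Tardos. Sensitivity theorems in integer linear programming. *Math. Programming* 34 (1986), 251–264.
12. F. Eisenbrand, G. Shmonin. Carathéodory bounds for integer cones. *Oper. Res. Lett.* 34 (2006), 564–568.
13. C. Haase, S. N. Krishna, K. Madnani, O. S. Mishra, G. Zetzsche. An efficient quantifier elimination procedure for Presburger arithmetic. arXiv:2405.01183.
14. E. Kopczyński, A. W. To. Parikh images of grammars: Complexity and applications. LICS 2010.
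15. L. J. Stockmeyer. The polynomial-time hierarchy. *Theoret. Comput. Sci.* 3 (1976), 1–22.
16. V. Weispfenning. The complexity of almost linear Diophantine problems. *J. Symbolic Comput.* 10 (1990), 395–403.
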